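# Equations and Disequations over Finite Sets of Natural Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constraint satisfaction problems whose variables range over finite sets of natural numbers and whose constants are finite sets written in binary. We locate the boundary of decidability for all combinations of union, intersection, difference, set-wise addition and set-wise multiplication. This answers the finite-set version of a question of Glaßer, Jonsson and Martin. In particular, solvability of systems of sumset equations is decidable, and is NEXP-complete. A single disequation makes it undecidable, already with six fixed constants. If all constants are singletons, however, the entire existential theory of finite sumsets is PSPACE-complete. The last two results rest on a representation theorem: any finite part of a finitely generated, positively graded commutative monoid is faithfully represented by sumsets of finite sets of integers.

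## 1 Introduction

In a *constraint satisfaction problem* (CSP) over an algebraic structure, one is given finitely many equations between terms and must decide whether they have a common solution. Over infinite structures the first question is whether this can be done at all. The second is whether it can still be done when disequations are allowed, that is, whether the existential theory is decidable.

Glaßer, Jonsson and Martin [8] studied such problems for Boolean and arithmetic operations on sets of natural numbers, with variables restricted to singletons. They closed by asking where the boundary of decidability lies when the variables range over all sets, or over all finite sets. Dose [3] took up the finite case and found a wide range of complexities. To our knowledge, decidability over finite sets remained open whenever exactly one arithmetic operation is present (see also [4]). This includes the basic case of equations between sumsets $X+Y=\{x+y:x\in X,\ y\in Y\}$.

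We prove the following about finite subsets of $\mathbb N$.

- With finite constants in binary, solvability of sumset equations is NEXP-complete. The corresponding problem for product sets is in NEXP (Theorems 3 and 4).
- With singleton constants only, the existential theory of sumsets is PSPACE-complete (Theorem 7).
- With six fixed constants and one disequation, solvability is undecidable, both for sumsets and for product sets (Theorem 8).
- With finite constants, a CSP with operations from $\{\cup,\cap,\setminus,+,\times\}$ is decidable exactly when it has no arithmetic operation, or has one arithmetic operation and nothing else (Theorem 9).

Thus non-singleton constants and disequations are each harmless for sumsets, but not together.

Our main tool is Theorem 6. Sumsets of finite sets containing $0$ are graded by their maximum, and the theorem shows that they obey no further universal laws. The difficulty is finiteness. To enforce $X+Y=X'+Y'$ one can give each element of $X+Y$ a new generic decomposition in $X'+Y'$, but this creates new sums and does not terminate. We close up the process by means of a theorem on finite-state processes (Theorem 5), whose proof is in the appendix.

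**Related work.** The finite non-empty subsets of $\mathbb N$ form the *finitary power monoid*, whose arithmetic is studied in [6] and subsequent papers. Its full first-order theory is undecidable [5], and deciding whether a given set has the form $X+X$ is NP-complete [1]. Trnková [14] represented every commutative semigroup by sumsets of infinite sets; Theorem 6 is a finite counterpart for graded monoids.

Jeż and Okhotin [11] proved undecidability for sumset equations over arbitrary sets with infinite, ultimately periodic constants. The idea of simulating unions by adding constants to sets arranged in tracks is theirs. Our grid in Section 4.2 adapts Gimbert's two independent counters of three processes each [7], and Knudstorp [12] likewise obtains tilings from an associative operation on sets. The appendix borrows the recycling of time-stamps from Zielonka [15] and Mukund and Sohoni [13].

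## 2 Preliminaries

Let $\mathcal F$ be the set of finite subsets of $\mathbb N=\{0,1,\dots\}$, and let $\mathcal F_0$ consist of those containing $0$. Intervals are intervals of integers. We write $hX$ for the $h$-fold sumset, $h\cdot X$ for $\{hx:x\in X\}$, and $X\times Y$ for the product set when $\times$ is used as an operation on $\mathcal F$.

For $\mathcal O\subseteq\{\cup,\cap,\setminus,+,\times\}$, an instance of $\mathrm{CSP}(\mathcal F;\mathcal O)$ is a finite system of equations between $\mathcal O$-terms. Its constants are finite sets, listed in binary. The problem $\mathrm{CSP}(\mathcal P(\mathbb N);\mathcal O)$ has the same instances, but the variables range over all subsets of $\mathbb N$. A non-empty set $X$ decomposes as $\min X+X^\circ$ with $0\in X^\circ$, and both components are additive.

With auxiliary variables, a system over a commutative monoid can be assumed to consist of equations $X+Y=Z$ and $X=C$, where $C$ is a constant. A *weight* assigns natural numbers to the variables so that $w(X)+w(Y)=w(Z)$ and $w(X)=0$, respectively. A variable is *bounded* if every weight vanishes on it. If $Z$ is bounded in $X+Y=Z$, then so are $X$ and $Y$.

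We use two standard facts of linear programming. First, a weight that is positive on all unbounded variables can be computed in polynomial time. Second, suppose that $\|\cdot\|$ is an additive map from the monoid to $\mathbb N$, with at most exponential values on the constants. Then $\|X\|$ is at most exponential for every bounded variable $X$ in every solution. This holds because a pointed polyhedron is the sum of the convex hull of its vertices and its recession cone.

A *graded monoid* is a finitely generated commutative monoid $M$ with a homomorphism $\deg:M\to\mathbb N$ that vanishes only at $0$. It has finitely many elements of each degree.

## 3 Equations with one arithmetic operation

### 3.1 Upper bounds

Let $\mathrm{Gr}(M)$ be the Grothendieck group of a commutative monoid $M$. Two elements $X,Y$ have the same image in it if and only if $X+Q=Y+Q$ for some $Q\in M$.

**Lemma 1.** *Fix values in $M$ for the bounded variables that satisfy all equations among these variables. They extend to a solution in $M$ if and only if their images extend to a solution in $\mathrm{Gr}(M)$.*

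*Proof.* Necessity is clear. Let $w$ be a weight that is positive on the unbounded variables, and let $(g_X)$ be a solution in the group. Choose $D\in M$ so that every $g_X+D$ lies in the image of $M$. Then $(g_X+w(X)D)$ is again a solution in the group. It is represented by elements $Y_X\in M$, which we take to be the given values for bounded $X$.

Each equation holds for the $Y_X$ after adding a suitable element of $M$ to both sides. Let $Q$ be the sum of these elements. Then $(Y_X+w(X)Q)$ is a solution in $M$, since every equation involving an unbounded variable receives the same positive number of copies of $Q$ on both sides. ∎

The next lemma is classical. For a non-empty finite $X\subseteq\mathbb N^k$, let $h_X(u)=\max_{x\in X}\langle u,x\rangle$.

**Lemma 2.** *The map $X\mapsto h_X$ identifies the Grothendieck group of the non-empty finite subsets of $\mathbb N^k$ with the group of continuous functions on $\mathbb R^k$ that are linear, with integer coefficients, on each cell of some rational central hyperplane arrangement.*

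*Proof.* The map is additive. Let $\Pi$ be the convex hull of $X$ and let $Q=k\Pi\cap\mathbb Z^k$. By Carathéodory's theorem, a point of $(k+1)\Pi$ is a non-negative combination of $k+1$ points of $X$ with coefficient sum $k+1$. One coefficient is at least $1$, so $X+Q=(k+1)\Pi\cap\mathbb Z^k$. Hence $h_X=h_Y$ implies $X+Q=Y+Q$, which proves injectivity.

Given a function $f$ as in the statement, let $g=\sum_v|\langle v,\cdot\rangle|$, summed over integer normals of the arrangement. For large $N$, both $Ng$ and $f+Ng$ are convex, and so are support functions of lattice polytopes. Translating both polytopes by one vector into $\mathbb N^k$ proves surjectivity. ∎

**Theorem 3.** *$\mathrm{CSP}(\mathcal F;+)$, $\mathrm{CSP}(\mathcal F;\times)$ and $\mathrm{CSP}(\mathcal P(\mathbb N);+)$ are in NEXP.*

*Proof.* For $\mathrm{CSP}(\mathcal F;+)$, guess which variables are empty, check this against the equations, and delete the equations in which they occur.

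For $\times$, guess for each $X$ whether $0\in X$ and whether $X\setminus\{0\}$ is empty, and proceed likewise with the sets $X\setminus\{0\}$. Deleting from all numbers the prime factors that do not occur in the constants is a homomorphism. In both cases we are left with sumset equations over non-empty finite subsets of $\mathbb N^k$, where $k$ is at most the input length.

The largest coordinate sum of an element is an additive function of a set. Hence the bounded variables lie in a box with exponentially many points. Guess their values and check the equations among them.

By Lemmas 1 and 2, it remains to solve a system $Ax=b$ in piecewise linear functions. Here $A$ is an integer matrix, and $b$ consists of integer combinations of the support functions of the guessed sets. These functions are linear on the cells cut out by the hyperplanes orthogonal to differences of guessed points. There are exponentially many cells, and they can be listed in exponential time.

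Accept if on every cell the system is solvable in integer linear forms. This condition is clearly necessary. By Smith normal form, there is a rational matrix $A^\dagger$ such that $A^\dagger c$ is an integer solution of $Ax=c$ whenever one exists. So if the condition holds, then $A^\dagger b$ is a continuous solution with integer coefficients on each cell.

Over $\mathcal P(\mathbb N)$, remove the empty variables as before. The system splits into an integer program for the minima and a system for the sets $X^\circ$. In the latter, every infinite set can be replaced by $\mathbb N$. Guess the infinite variables, check consistency, and solve the remaining equations in finite sets. ∎

### 3.2 Lower bounds

**Theorem 4.** *$\mathrm{CSP}(\mathcal F;+)$ and $\mathrm{CSP}(\mathcal P(\mathbb N);+)$ are NEXP-complete.*

*Proof.* We reduce from the standard NEXP-complete problem of tiling a square of side $2^n$ with given tiles and a given corner tile.

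*Shift-invariant clauses.* List the cells row by row and repeat the list periodically. Give each cell a counter modulo $4^n$ holding its position. Correctness is then one condition on the cells $z$, $z+1$ and $z+2^n$, imposed for all $z$. With auxiliary variables this is a CNF of polynomial size, using say $\ell$ bits per cell.

Concatenate the cells into one bit sequence and add a sequence of marker bits. Require a marker among any $\ell$ consecutive places, another marker $\ell$ places after each marker, and the CNF at each marker. Finally add two sequences holding the complements of the first two. We obtain polynomially many shift-invariant clauses on four sequences, each clause purely positive or purely negative. If a tiling exists, they are satisfiable on $\mathbb Z$. If they are satisfiable on $4^{n+1}\ell$ consecutive places, a tiling exists.

*One sequence.* Store the four bits of place $i$ at positions $16i+7,\dots,16i+10$. The positions congruent modulo $16$ to an element of $Z_1=\{1,\dots,5\}$ are intended to be true, and those congruent to an element of $Z_0=\{0,6,11\}$ false. Note that $Z_1-Z_0$ consists of all non-zero residues.

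Require, for each window of $17$ positions, that some translate of $Z_1+16\mathbb Z$ is true throughout the window and some translate of $Z_0+16\mathbb Z$ is false throughout it. These are constantly many positive and negative clauses. Any $16$ consecutive positions force the two translations to be congruent, so the intended pattern holds with one global phase.

Now add the positions $Z_0$ to each of the earlier positive clauses, and $Z_1$ to each of the earlier negative ones, within the first block that the clause uses. Translates in phase keep their meaning, and all other translates become true.

Let $P=16(4^{n+1}\ell+1)$, and regard each clause as a set $C\subseteq[0,P-1]$ with minimum $0$. A tiling exists if and only if there are disjoint $T,F\subseteq[0,P-1]$ such that, within this interval, every translate of a positive clause meets $T$ and every translate of a negative clause meets $F$. If so, we can take $0\in F$.

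*Equations.* Put $m=3P-1$ and consider
$$
\begin{aligned}
X+Y&=[0,m-1]+\{0,\,m+1,\,2m+1,\,3m+1\},\\
X+\big((\max C-C)\cup\{2P\}\big)&=[0,2m+2P]\qquad(C\text{ positive}),\\
Y+\big(C\cup\{2P\}\big)&=[0,2m+2P]\qquad(C\text{ negative}).
\end{aligned}
$$
The intervals are built from $\{0,1\}$ by repeated doubling. The first right-hand side equals $[0,4m]\setminus\{m\}$.

Given a solution, let $T=\{z<P:P+z\in X\}$ and $F=\{z<P:2P-1-z\in Y\}$. These are disjoint because $m\notin X+Y$. The other equations, read on $[P,2P-1]$, give the clauses.

Conversely, given $T$ and $F$ with $0\in F$, take
$$X=[0,P-1]\cup(P+T)\cup[m+1,2m],\qquad Y=[0,P-1]\cup(2P-1-F)\cup[m+1,2m].$$
Then $X+Y$ omits $m$. The intervals together with $2P-1\in Y$ cover the rest of $[0,4m]$. In the other equations, a number below $2P$ is covered by the initial interval or by a clause, and all larger numbers are covered by the intervals shifted by $0$ and $2P$. ∎

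## 4 Disequations

### 4.1 Singleton constants

A *net* consists of a finite set $P$ of processes, finite state sets $Q_a$ for $a\in P$, an initial configuration in $\prod_a Q_a$, and a set of transitions. A transition on a non-empty set $I\subseteq P$ replaces one specified tuple in $\prod_{a\in I}Q_a$ by another and leaves the other processes alone.

A *certificate system* for a net consists of finite sets $A_a$, maps $\lambda:A_a\to Q_a$, and maps $s_{ab}$ defined on $A_a$ for $b\ne a$. Call $\alpha\in\prod_a A_a$ *matched* if $s_{ab}(\alpha_a)=s_{ba}(\alpha_b)$ for all $a\ne b$. We require:

- **(C1)** The images under $\lambda$ of the matched tuples are exactly the reachable configurations.
- **(C2)** If $\alpha$ is matched and a transition on $I$ leads from $\lambda(\alpha)$ to $q$, then some matched $\alpha'$ with $\lambda(\alpha')=q$ agrees with $\alpha$ outside $I$.

**Theorem 5.** *Every net has a certificate system.*

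The proof is in the appendix. We now derive the representation theorem.

**Theorem 6.** *Let $M$ be a graded monoid and let $T\subseteq M$ be finite. There is a homomorphism $\Gamma:M\to(\mathcal F_0,+)$ such that:*

1. *$\max\Gamma(m)$ is a fixed positive multiple of $\deg m$;*
2. *for each $t\in T$, some element of $\Gamma(t)$ lies in no $\Gamma(m)$ with $m\neq t$ and $\deg m=\deg t$.*

*In particular, $\Gamma$ is injective on $T$.*

*Proof.* If $T\subseteq\{0\}$, take $\Gamma(m)=[0,\deg m]$. Otherwise we first treat a single $t$ of degree $d\ge1$, using sets of integer vectors.

*Step 1: an approximate representation.* Consider a net on $d$ processes in which the states of $a$ are the pairs $(I,m)$ with $a\in I\subseteq P$ and $\deg m=|I|$. Initially all processes are in state $(P,t)$. The transitions merge two disjoint blocks $(I,m)$ and $(I',m')$ into $(I\cup I',m+m')$, or perform the reverse split. Every reachable configuration is a partition of $P$ into blocks whose labels sum to $t$.

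Take a certificate system. To $\alpha_a\in A_a$ assign the vector
$$v(\alpha_a)=e_a+\sum_{b\ne a}\pm\, e_{\{a,b\},\,s_{ab}(\alpha_a)},$$
where the $e$'s are distinct basis vectors and the sign is positive exactly when $a<b$. A family of these vectors sums to $\tau=\sum_a e_a$ if and only if the certificates form a matched tuple.

Let $\Lambda$ be the monoid generated by these vectors. The number $|y|$ of summands of $y\in\Lambda$ is well defined. Put $D=\{y\in\Lambda:\tau-y\in\Lambda\}$. Then $\Lambda\setminus D$ is an ideal containing every $y$ with $|y|>d$.

For $m\ne0$, let $F(m)\subseteq D$ consist of the sums $\sum_{a\in I}v(\alpha_a)$ where $\alpha$ is matched and $(I,m)$ is a block of $\lambda(\alpha)$. Then $\tau\in F(m)$ if and only if $m=t$. Moreover, for $m,m'\neq 0$,
$$F(m+m')=(F(m)+F(m'))\cap D.\tag{1}$$
For the inclusion from left to right, split the block and apply (C2). The sum over $I$ is unchanged, since the total and the summands outside $I$ are unchanged. For the converse, suppose that $y+y'\in D$ with $y\in F(m)$ and $y'\in F(m')$. The certificates defining $y$ and $y'$ then extend to a matched tuple, in which they form two blocks. Merge these and apply (C2).

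*Step 2: covering the unwanted sums.* We use a known example of a set in which every element is a sum of two elements, but which has no short zero sum. Put $s=d+1$, $p=2^s-1$ and
$$J=\{2^i,\ 2^i-p:0\le i<s\}.$$
For $i\ge1$ we have $2^i=2^{i-1}+2^{i-1}$ and $2^i-p=2^{i-1}+(2^{i-1}-p)$. Also $1=2^{s-1}+(2^{s-1}-p)$ and $1-p=2(2^{s-1}-p)$. Thus $J\subseteq 2J\subseteq 3J\subseteq\cdots$.

We have $0\in sJ$, since $\sum_{i<s}2^i=p$. But $0\notin dJ$: modulo $p$, merging equal powers turns a sum of $d$ elements into a sum of between $1$ and $d$ distinct powers $2^i$ with $i<s$, which lies strictly between $0$ and $p$.

Let $\delta(y)=0$ for $y\in D$, and $\delta(y)=|y|$ otherwise. Then $\delta(y+y')\ge\delta(y)+\delta(y')$. With $\kappa=2d+2$ and $w\ge1$, define
$$B_w=\{(y,j):y\in\Lambda,\ |y|\le\kappa w,\ j\in(w+s\,\delta(y))J\}.$$
Put $G(0)=\{0\}$, and $G(m)=(F(m)\times\{0\})\cup B_{\deg m}$ for $m\ne0$.

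We claim that $G(m)+G(m')=G(m+m')$. Let $m,m'$ have degrees $w,w'\ge1$. By superadditivity of $\delta$, every sum that involves $B_w$ or $B_{w'}$ lies in $B_{w+w'}$. If $y\in F(m)+F(m')$ is outside $D$, then $(y,0)\in B_{w+w'}$ because $0\in sJ$.

By (1), it remains to show $B_{w+w'}\subseteq B_w+B_{w'}$. It suffices to split any $y$ with $|y|\le\kappa(w+w')$ as $y_1+y_2$ so that
$$|y_1|\le\kappa w,\qquad |y_2|\le\kappa w',\qquad \delta(y)=\delta(y_1)+\delta(y_2).$$
If $|y|\le\kappa w$, take $y_2=0$. Otherwise take $|y_2|=\max(d+1,|y|-\kappa w)$. Then both parts have more than $d$ summands and lie outside $D$. This proves the claim.

Since $0\notin dJ$, the element $t$ is the only $m$ of degree $d$ with $(\tau,0)\in G(m)$. Since $J$ has elements of both signs, $G(m)$ has the same convex hull as $B_{\deg m}$.

*Step 3: one dimension.* Take the Cartesian product of these maps over all non-zero $t\in T$. Apply a linear map to $\mathbb Z$ that is injective on the union of the sets of degree at most $\max_{t\in T}\deg t$. Property 2 persists, and the minimum and maximum of the image of $m$ depend only on $\deg m$. Subtract the minima. The maximum is now additive, depends only on the degree and is not identically zero, which gives property 1. ∎

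**Theorem 7.** *The existential theory of $(\mathcal F;+)$ with singleton constants is PSPACE-complete. Hardness holds without constants.*

*Proof.* Guess a conjunction of equations and disequations that makes the given formula true, and bring it to the form of Section 2 with disequations $X\ne Y$. Guess and remove the empty variables. For each remaining disequation, guess whether it is witnessed by the minima or by the sets $X^\circ$. The conditions on the minima belong to existential Presburger arithmetic, which is in NP.

We are left with a system over $\mathcal F_0$ whose only constant is $\{0\}$. In any solution the maxima form a weight, so the bounded variables equal $\{0\}$. Let $M$ be the commutative monoid presented by the variables and equations, with the bounded variables set to $0$. It is graded by a weight that is positive on the unbounded variables.

Solutions of the equations are homomorphisms $M\to\mathcal F_0$. By Theorem 6, the system is therefore solvable if and only if the two sides of each disequation differ in $M$. Rewriting with the equations preserves the degree, which is at most exponential. With multiplicities stored in binary, equality in $M$ can thus be tested in nondeterministic polynomial space, and hence in PSPACE.

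Hardness follows from the usual simulation. Take a deterministic polynomial-space machine with a unique accepting configuration, which has no successor. Use variables $(i,\sigma)$ and $(i,q,\sigma)$ for the contents of tape cell $i$, and write each move as an equation
$$(i,q,\sigma)+(i\pm1,\rho)=(i,\sigma')+(i\pm1,q',\rho).$$
These equations present a graded monoid. By determinism, the sums describing the initial and the accepting configuration are equal in it exactly when the machine accepts. By Theorem 6, the equations together with the disequation between these sums are solvable exactly when it does not. ∎

### 4.2 Six further constants

**Theorem 8.** *It is undecidable whether a system of sumset equations and one disequation has a solution in $\mathcal F$, even if its only constants are*
$$\{0,1,3\},\qquad\{0,2,3\},\qquad\{0,1,2,3\}$$
*and their dilations by $13$. The same holds over $\mathcal P(\mathbb N)$. It also holds for $\times$ over both domains, with each element $c$ of a constant replaced by $2^c$.*

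*Proof.* Gurevich and Koryakov [9] proved that no decidable set contains all Wang tile sets that admit a doubly periodic tiling and none that admit no tiling of the plane. From a tile set $\Theta$ we construct a system such that any solution yields a tiling, and any doubly periodic tiling yields a solution in $\mathcal F$. We may assume that some pair of tiles does not match.

*A system with unions.* Draw the square grid as $\{(x,y):x\equiv y\bmod 2\}$, with neighbours differing by $(\pm1,\pm1)$. Use variables $A_i,B_i,T_i^\theta$ for $i\in\{0,1\}$ and $\theta\in\Theta$, together with $S_\pm,R_\pm,V,W$. Impose
$$
\begin{gathered}
A_i+S_+=A_i+S_-,\qquad B_i+R_+=B_i+R_-,\qquad A_i+B_i=\bigcup_\theta T_i^\theta,\\
W=\bigcup\big(T_0^\theta+T_1^{\theta'}+S_\varepsilon+R_\eta\big),\\
V=W\cup(A_0+A_1+S_++B_0+B_1+R_+),\qquad V\ne W.
\end{gathered}\tag{2}
$$
The union defining $W$ ranges over all $(\theta,\theta',\varepsilon,\eta)$ such that $\theta'$ may not be the neighbour of $\theta$ in direction $(\varepsilon,\eta)$.

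Break (2) into binary sums and unions. Give $A_i,B_i,S_\pm,R_\pm$ degree $1$ and $T_i^\theta$ degree $2$. Give $A_i$ and $T_i^\theta$ *type* $\{i\}$, and $B_i,S_\pm,R_\pm$ type $\emptyset$. Extend these to all variables by adding degrees and uniting types in sums. The two terms of a sum have disjoint types. The two terms of a union have the same degree and the same non-empty type.

For each union $Z=X\cup Y$, choose $i$ in its type and a new variable $U$. Replace the union by
$$X=U+13^i\cdot\{0,1,3\},\quad Y=U+13^i\cdot\{0,2,3\},\quad Z=U+13^i\cdot\{0,1,2,3\}.\tag{3}$$
This is the required system.

*A solution yields a tiling.* The equations (3) imply $Z=X\cup Y$, so (2) holds. Take $\sigma+\rho\in V\setminus W$ with $\sigma\in A_0+A_1+S_+$ and $\rho\in B_0+B_1+R_+$.

The equations $A_i+S_+=A_i+S_-$ let us switch the sign in a decomposition of $\sigma$ while keeping either its $A_0$-summand or its $A_1$-summand. Doing so alternately, in both directions, gives elements $a_x\in A_{x\bmod2}$ for $x\in\mathbb Z$ with
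$$\sigma\in a_x+a_{x+\varepsilon}+S_\varepsilon\qquad(x\text{ even},\ \varepsilon=\pm1).$$
Obtain $b_y$ from $\rho$ in the same way. At $(x,y)$ place a tile $\theta$ with $a_x+b_y\in T^\theta_{x\bmod2}$. A mismatch between neighbours would put $\sigma+\rho$ into $W$. This argument applies to arbitrary subsets of any commutative monoid, and so also to $\times$.

*A periodic tiling yields a solution.* Suppose that the tiling has periods $(2K,0)$ and $(0,2K)$. In $H=\mathbb Z_K^4$ put $a_{2x}=(x,0,0,0)$ and $a_{2x+1}=(0,x,0,0)$. Let $A_i=\{a_x:x\equiv i\bmod 2\}$ and
$$S_+=\{(-x,-x,0,0):x\in\mathbb Z_K\},\qquad S_-=\{(-x,1-x,0,0):x\in\mathbb Z_K\}.$$
Define $b_y$, $B_i$ and $R_\pm$ likewise in the last two coordinates. Let $T_i^\theta$ consist of the $a_x+b_y$ with $x\equiv y\equiv i \bmod 2$ and tile $\theta$ at $(x,y)$. This solves (2), with $0\in V\setminus W$.

To make all sets non-empty, pass to $G=H\times\mathbb Z_3$, identify $H$ with $H\times\{0\}$, and adjoin $H\times\{1\}$ to every $A_i$ and $T_i^\theta$. The equations persist. We still have $0\notin W$, since the new elements of $W$ have last coordinate $1$ or $2$.

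Next we satisfy (3) in $G\times\mathbb Z^2$, reading $13^i$ as the $i$-th unit vector of $\mathbb Z^2$. We describe a set by its fibres over the points $r=(r_0,r_1)$. For $X$ of type $I$, let $X^*$ have fibre $X$ over $0$, and fibre $G$ over every other $r\in[-6,6]^2$ supported on $I$. Its remaining fibres are empty. For non-empty sets of disjoint types, $X^*+Y^*=(X+Y)^*$.

For a union $X\cup Y$ of type $I$ with chosen index $i$, define $U$ as follows.

- Where $r_{1-i}=0$, its fibre is $X$ for $r_i=-1$, is $Y$ for $r_i=-2$, and is $G$ for $r_i\in\{-6,-5,-4,1,2,3\}$.
- If $1-i\in I$, its fibre is $G$ wherever $0<|r_{1-i}|\le6$ and $r_i\in[-6,3]$.

Its other fibres are empty. Now $\{-6,-5,-4,1,2,3\}+\{0,3\}=[-6,6]\setminus\{0\}$, and the shifts by $1$ and $2$ bring exactly $X$ and $Y$, respectively, to the origin. So (3) holds for $X^*$, $Y^*$ and $(X\cup Y)^*$.

Finally, apply Theorem 6 to the graded monoid $\{0\}\cup\{(g,w):g\in G,\ w\ge1\}$ and its element $(0,6)$. Let $n$ be the number given by property 2. Replace the value $E\subseteq G\times\mathbb Z^2$ of each variable of degree $w$, where $U$ has the degree of its union, by
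$$\widehat E=\bigcup_{(g,r)\in E}\big(200\cdot\Gamma(g,w)+r_0+13r_1+84w\big)\in\mathcal F.$$
This preserves all the equations. On $[-6,6]^2$, the number $r_0+13r_1$ has absolute value at most $84$ and vanishes only at $r=0$. Hence $200n+504$ lies in the new $V$ but not in the new $W$.

For $\times$, apply $x\mapsto2^x$ to this solution. ∎

## 5 CSPs with Boolean operations

**Theorem 9.** *For $\mathcal O\subseteq\{\cup,\cap,\setminus,+,\times\}$, the problem $\mathrm{CSP}(\mathcal F;\mathcal O)$ is decidable if and only if $\mathcal O\subseteq\{\cup,\cap,\setminus\}$, $\mathcal O=\{+\}$ or $\mathcal O=\{\times\}$.*

*Proof.* Without arithmetic, intersecting all sets with the union of the constants preserves solutions, so a finite search suffices. The other two decidable cases are in Theorem 3. Since $X\cap Y=X\setminus(X\setminus Y)$, it remains to prove undecidability for the following pairs.

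*Intersection and one arithmetic operation.* In the system of Theorem 8, replace $V\ne W$ by
$$E\cap V=E,\quad E\cap W=\{0\},\quad Y\cap\{0\}=\{0\},\quad E+Y=Y+\{0,1\}+Z,$$
with new variables $E,Y,Z$. Comparing maxima gives $\max E\ne0$, so $V\ne W$.

Conversely, take a solution of the original system and subtract all minima. By (3), $V$ and $W$ have the same minimum, so there is still some $z\ge1$ in $V\setminus W$. Take $E=\{0,z\}$, $Y=[0,z]$ and $Z=[0,z-1]$. For $\times$, apply $x\mapsto2^x$ throughout. Comparing maxima then shows that $\max E$ is even, and so differs from $1$.

*Union and one arithmetic operation.* Jeż and Okhotin [10] proved that emptiness is undecidable for conjunctive grammars over one letter. Their rules may be assumed to have the forms $A\to a$ and $A\to B_1C_1\,\&\cdots\&\,B_kC_k$.

Union expresses inclusion. For each nonterminal $A$ require $X_A=\{1\}+X_A'$. For each rule $r$ of the second form require $X_r\subseteq X_{B_j}+X_{C_j}$ for all $j$. Require $X_A$ to be contained in the union of the $X_r$ over its rules, together with $\{1\}$ if $A\to a$ is a rule.

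By induction on $m$, if $m\in X_A$ then $A$ generates $a^m$. Conversely, truncating the generated languages at any length gives a solution. For the start symbol $S$, add
$$\{0\}\subseteq Y,\qquad Y+\{1\}\subseteq Y\cup(Y+X_S).$$
This has no finite solution if $X_S=\emptyset$, and is solved by $Y=[0,\min X_S-1]$ otherwise. For $\times$, apply $x\mapsto 2^x$ to the constants. The last constraint then forces a non-zero element into $X_S$, and the induction applies to non-zero elements.

*Both arithmetic operations.* This is the familiar reduction from Hilbert's tenth problem (cf. [3, 8]). The constraint $\{0\}\times X=\{0\}$ makes $X$ non-empty, and taking maxima turns a non-empty solution of a polynomial equation into a numerical one. ∎

Table 1 summarises the results over $\mathcal F$.

| Operations | Constants | Constraints | Result | Theorem |
|---|---|---|---|---|
| $+$ | finite sets | equations | NEXP-complete | 4 |
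| $\times$ | finite sets | equations | in NEXP | 3 |
| $+$ | singletons | equations, disequations | PSPACE-complete | 7 |
| $+$ or $\times$ | six fixed sets | equations, one disequation | undecidable | 8 |
| $+$ or $\times$, and any further operation | finite sets | equations | undecidable | 9 |

**Table 1.** Solvability over finite sets of natural numbers.

## 6 Final remarks

The boundary of decidability over $\mathcal F$ is now known, but some quantitative questions remain. The proof of Theorem 4 uses constants with exponentially large elements, and so does not transfer to $\times$. We do not know whether $\mathrm{CSP}(\mathcal F;\times)$ is NEXP-hard. We have not tried to minimise the number of constants in Theorem 8. Finally, the sets produced by Theorem 6 are very large, and it would be interesting to know how large a counterexample to an implication between sumset equations must be.

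## Appendix

### Missing proof from Section 4

**Theorem 5.** *Every net has a certificate system.*

*Proof.* We use induction on the number $d$ of processes. Let $\mathcal R$ be the set of reachable configurations. For transitions on all of $P$, (C2) follows from (C1), so we disregard them from now on, keeping $\mathcal R$ fixed.

For $d=1$, take $A_a=\mathcal R$. For $d=2$, let $A_a$ consist of the pairs $(q,u)$ with $q\in\mathcal R$ and $u$ reachable from $q_a$ by transitions on $\{a\}$. Put $\lambda(q,u)=u$ and $s_{ab}(q,u)=q$.

Now let $d\ge3$ and $P=\mathbb Z_d$. Add idle transitions on all non-empty proper subsets. Put $W=d^2$, $R=W+d$ and $L=10dR$.

The plan is to cut runs into layers, each of which omits one process, and to certify the last $W$ layers by induction. The delicate point is that two processes must agree on how long ago they last met, although their clocks are finite.

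**Step 1: the timed net.** We enlarge the net to a finite net $N^+$. Besides its original state, each process $a$ holds:

- a *clock* $c_a\in\mathbb Z_L$;
- a partially filled *table* of original states, with rows $c_a-d,\dots,c_a-1$ and one column per process;
- for each $b\ne a$, a *stamp* $t_{ab}\in\mathbb Z_L$ and an *age* $g_{ab}\in[0,R]$, where $g_{ab}\equiv c_a-t_{ab}\pmod L$ unless $g_{ab}=R$.

For each ordered pair $(a,b)$ of distinct processes there are further data, by which $a$ informs $b$ about $g_{ab}$. Both hold a copy of a *current name*, taken from a fixed finite set. A *message* is a pair consisting of a name and an age.

A *route* is a sequence of at least two distinct processes that starts at $a$ and contains $b$ at most as its last member. Let $n(\pi)$ count the routes with prefix $\pi$, including $\pi$. The last process of $\pi$ holds a message $m(\pi)$ and a set $H(\pi)$ of at most $n(\pi)$ messages. The last but one holds a copy of $H(\pi)$. We take more names than there are routes.

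States must satisfy two conditions, each concerning the data of one process:

- **(M1)** $H(\pi)$ contains $m(\pi)$ and includes $H(\pi c)$ for every route $\pi c$.
- **(M2)** A message in a set $H(ac)$ that bears the current name has age at most $g_{ab}$.

An original transition on $I$ is enabled in $N^+$ if, in addition, the clocks in $I$ lie among $d$ consecutive residues and the participants' copies of names, stamps and sets agree. Its *level* $k$ is the first value, counting from the largest of these clocks, with $k\bmod d\notin I$. It has the following effects.

1. Each $a\in I$ enters its old original state in its own column, in rows $c_a,\dots,k-1$. The participants merge their tables, resolving conflicts arbitrarily, and keep rows $k-d,\dots,k-1$.
2. Each $a\in I$ increases its ages by $k-c_a$, capping them at $R$, sets its clock to $k$, and updates its original state.
3. Distinct $a,b\in I$ *meet*: they set $g_{ab}=0$ and $t_{ab}=k$, and take for $(a,b)$ a current name occurring in no $H(ac)$.
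4. The routes whose last two processes lie in $I$ are updated in order of increasing length. The message $m(\pi)$ is replaced by that of the preceding prefix or, if $\pi=ac$, by the current name and $g_{ab}$. There is one exception: if $\pi$ ends at $b$ and $m(\pi)$ bears the current name, it is replaced only by a message with that name and a greater age. Then $H(\pi)$ and its copy are set to $\{m(\pi)\}\cup\bigcup_cH(\pi c)$.

These updates preserve (M1), (M2) and the size bounds. A clock advances by at most $2d-2$.

**Step 2: runs.** A *run from $k_0$* is a sequence of transitions of $N^+$, called events, in which the participants' clocks are lifted to integers that start at most at $k_0$ and follow the rules above. A *chain* is a subsequence in which consecutive events share a process. Levels do not decrease along chains.

For $h\ge k_0$, let $q^h$ be the original configuration produced by the events of level at most $h$. All later $q^{h'}$, and the final configuration, are reachable from it.

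*Claim.* Let $e$ be an event of level $k\ge k_0+d$. For every $a\in P$ there is a chain to $e$ from an event of level greater than $k-d$ in which $a$ participates. After $e$, row $k-d$ of its participants' tables is $q^{k-d}$.

To see this, choose $h\in[k-d,k-1]$ with $h\equiv a\pmod d$. Take the earliest event of level greater than $h$ that has a chain to $e$. Its participants had clocks at most $h$. Since its level exceeds $h$, the process $a$ is among them.

When $a$ first passes level $k-d$, it enters its state in row $k-d$, and the entry travels along the chain. No conflicting entry exists, since the initial tables only have rows below $k_0$. This proves the claim.

**Step 3: certificates.** For $h\in\mathbb Z_L$, define a *layer net* $N_h$ on the processes other than $h\bmod d$. A state is either $\bot$, which is initial, or a pair of $N^+$-states. Each transition $u\to u'$ of $N^+$ of level $h$ gives transitions in which each participant $a$ passes from $\bot$ to $(u_a,u_a')$, or from $(x,u_a)$ to $(x,u_a')$. Thus a pair records the state on entering the layer and the present state.

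By induction, $N_h$ has a certificate system, with maps $s^h_{ab}$. Fix a matched tuple over its initial configuration. Call its components, and their values under the $s_{ab}^h$, *blank*.

A certificate of $a$ consists of:

- an $N^+$-state $x$, with clock $c$;
- $N^+$-states $x^h$ for $c-W\le h\le c$, where $x^c=x$;
- a certificate $\beta^h$ of $a$ in $N_h$, for each $h\not\equiv a \pmod d$ in the *window* $c-W<h\le c$;
- for each $b\neq a$, a *record* $\rho_{ab}$, which is a map from $\mathbb Z_L$ to the finite set of values of the layer systems' maps $s^h$.

These data must satisfy the following conditions.

- **(L1)** The clock of $x^h$ lies in $[h-2d+1,h]$. For $h$ in the window, either $\lambda(\beta^h)=(x^{h-1},x^h)$, or else $x^h=x^{h-1}$ and $\beta^h$ is absent or lies over $\bot$.
- **(L2)** For $h\not\equiv a,b\pmod d$ in the window, $s^h_{ab}(\beta^h)$ equals $\rho_{ab}(h)$ if $h\le c-g_{ab}$, and is blank otherwise.
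- **(L3)** Row $c-d$ of the table of $x$ is a configuration in $\mathcal R$.
- **(L4)** If $g_{ab}\ge d$, then some route $\pi$ for $(b,a)$ that ends at $a$ has a message $m(\pi)$ with the current name and age at least $g_{ab}-d$.

Let $\lambda$ return the original state in $x$. Let $s_{ab}$ return $\rho_{ab}$, the stamp $t_{ab}$, and $a$'s copies of the names and sets $H(\pi)$ that it shares with $b$.

**Step 4: matched tuples come from runs.** Let $\alpha$ be matched. By (M1), the message in (L4) belongs to $H(\pi')$ for every route $\pi'$ that is a prefix of $\pi$. So (M2) gives
$$|g_{ab}-g_{ba}|\le d.$$

Call $a$ and $b$ *close* if one of these ages is below $W$. Then both are below $R$, and the common stamp gives $c_a-g_{ab}\equiv c_b-g_{ba}\pmod L$.

Let $K$ be a connected component of the closeness graph. Along a spanning tree, lift the clocks in $K$ to integers that differ by at most $d(d-1)$. Since $L>d^2$, we have $c_a-g_{ab}=c_b-g_{ba}$ for all close pairs in $K$. Let $c^*$ be the largest of these clocks and put $k_0=c^*-W$.

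For $a\in K$ and $h>c_a$, let $\beta_a^h$ be blank and let $x_a^h=x_a$. For $a\notin K$, disregard its data and let every $\beta_a^h$ be blank. Then, for $a,b$ in layer $h$,
$$s^h_{ab}(\beta^h_a)=s^h_{ba}(\beta^h_b)\tag{4}$$
whenever $h+W$ exceeds the clocks of those of $a,b$ that lie in $K$. Indeed, if $a\in K$ and $h\le c_a-g_{ab}$, then $g_{ab}<W$. So $a$ and $b$ are close, and both sides equal $\rho_{ab}(h)$. The same holds with $a$ and $b$ exchanged. In all other cases both sides are blank.

Thus $\beta^h$ is matched for $k_0<h\le c^*$, and lies over a reachable configuration of $N_h$. By (L1), the corresponding layer runs concatenate to a run of $N^+$ from $k_0$. This run involves only processes of $K$ and ends in their states $x_a$. The clock bounds in (L1) ensure that the events of layer $h$ have integer level $h$.

A process with clock $c^*$ takes part in an event of level $c^*$. By the claim, $K=P$ and all clocks exceed $c^*-d$. Since $W\ge2d$, the claim also applies to the last event of each process $a$. With (L3) it gives
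$$q^{c_a-d}\in\mathcal R.\tag{5}$$
Hence $\lambda(\alpha)\in\mathcal R$.

**Step 5: transitions.** Suppose that a transition on $I\ne P$ is enabled at $\lambda(\alpha)$. By Step 4 it is enabled in $N^+$. Append it to the run as an event $e$ of level $k$.

The tuple $\beta^k$ is matched, being blank if $k>c^*$. Update it on $I$ using (C2) for $N_k$. Each participant updates its $N^+$-state and shifts its window, using blank certificates for the layers it has skipped. For $a,b\in I$, let $\rho_{ab}$ list the values $s^h_{ab}(\beta^h_a)$ on the new window, with a fixed default elsewhere.

The new records agree by (4) and because the new $\beta^k$ is matched. Nothing shared with a non-participant has changed. So the new tuple is matched, provided that its components satisfy (L1)–(L4).

Condition (L1) is immediate, as is (L2) for $a,b\in I$. For $a\in I$ and $b\notin I$, the values $s^h_{ab}(\beta_a^h)$ are unchanged; for $h=k$ this holds because $\beta_b^k$ is unchanged. If the new age is below $R$, the threshold $c_a-g_{ab}$ is unchanged too. Otherwise the new window lies above both the old and the new threshold. So (L2) holds.

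By the claim, the new row $k-d$ is $q^{k-d}$. This lies in $\mathcal R$ by (5), applied to a participant. So (L3) holds.

For (L4), only the case $b\in I$, $a\notin I$ needs attention. If $g_{ba}$ was already $R$, its witnessing message is kept or improved. Otherwise let $t=c_b-g_{ba}$, computed before $e$. The new age is $g=\min(R,k-t)$, and we may assume $g\ge d$.

The claim gives a chain to $e$ from an event $e'$ of $a$ of level $k'>k-d\ge t$. Every meeting of $a$ and $b$ in the run has level at most $t$. So from $e'$ onwards their names and stamps are the present ones. After $e'$, the age $g_{ab}$ is either $R$ or congruent to $k'-t$ modulo $L$. In the second case it equals $k'-t$, since $0<k'-t<R+2d$. In both cases $g_{ab}\ge g-d$ from then on.

The chain gives a walk from $a$ to $b$. Stopping at the first occurrence of $b$ and erasing loops yields a route whose hops occur, in order, in events of the chain. By induction along this route, each prefix holds a message with the current name and age at least $g-d$ from the time of its last hop onwards. This proves (L4), and hence (C2).

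**Step 6: every $q\in\mathcal R$ is certified.** Start $N^+$ over $q$ with all clocks, stamps and ages $0$ and all table rows equal to $q$. Use one name $\nu$ everywhere, all messages $(\nu,0)$, and all sets $H(\pi)=\{(\nu,0)\}$.

For $h=1,\dots,W+d$, perform the idle transition on $P\setminus\{h\bmod d\}$. It has level $h$. Obtain $\beta^h$ by applying (C2) for this transition to the blank tuple of $N_h$. Let each record list all the resulting values $s^h_{ab}(\beta_a^h)$, with a fixed default elsewhere.

The final windows contain only positive levels, and (L1) and (L2) hold by construction. Condition (L3) follows from the claim. Any two processes meet within any three consecutive events, so all ages are at most $2$ and (L4) is vacuous. This is a matched tuple over $q$, which completes the proof of (C1). ∎
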